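# Memoryless weak secant methods: nonconvex convergence with Wolfe steps and the worst case of Armijo backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article strengthens the convergence theory of the two memoryless weak secant methods of Lim and Leong, which were analysed for smooth strongly convex functions. With Wolfe steps, the unmodified rank-one update drives the gradient to zero for every function that is bounded below and has a uniformly continuous gradient on the initial level set. If the gradient is Lipschitz continuous there, $O(\varepsilon^{-2})$ iterations give a gradient norm of at most $\varepsilon$, although the updating matrices may be arbitrarily ill-conditioned. With the original Armijo backtracking, the method converges on every real-analytic convex function with bounded level sets, but it can converge to a nonstationary point of a $C^\infty$ convex function. For $m$-strongly convex functions with $M$-Lipschitz gradient, with $m$ small and $M$ large, backtracking has dimension-free worst-case iteration count $\Theta((M/m^2)\ln(1/\varepsilon))$ as $\varepsilon\to0$, against $O((M/m)\ln(1/\varepsilon))$ for Wolfe steps. The rank-two method can break down on a strongly convex quadratic, and we repair it by changing its scaling parameter.

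**Keywords:** Memoryless quasi-Newton methods; Weak secant relations; Nonconvex optimization; Wolfe conditions; Armijo line search; Worst-case complexity

## 1 Introduction

We study two memoryless quasi-Newton-type methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Writing $g_k=g(x_k)$, the iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\qquad H_0=I. \tag{1.2}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For a fixed $\sigma\in(0,1)$, every step must satisfy the condition of Armijo [1],

$$f(x_k+s_k)\le f(x_k)+\sigma g_k^Ts_k. \tag{1.3}$$

*Backtracking* takes the first $\alpha_k\in\{1,\tau,\tau^2,\dots\}$ that satisfies (1.3), where $\tau\in(0,1)$. A *Wolfe step* [19] is any step with $\alpha_k>0$ that satisfies (1.3) and

$$s_k^Ty_k\ge-\beta g_k^Ts_k \tag{1.4}$$

for a fixed $\beta\in(0,1)$. Wolfe steps exist along every descent direction if $f$ is bounded below and $\sigma<1-\beta$ [16].

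Following Dennis and Wolkowicz [6], Lim and Leong [12] replaced the secant equation $H_{k+1}y_k=s_k$ by one of the scalar relations

$$y_k^TH_{k+1}y_k=y_k^Ts_k,\qquad s_k^TH_{k+1}y_k=s_k^Ts_k. \tag{1.5}$$

This led them to two methods with $O(n)$ storage, QNWS1 and QNWS2. Their Theorems 3.1 and 3.2 assert convergence with backtracking when $f$ is twice continuously differentiable, strongly convex on a convex level set, and has a Lipschitz gradient there. No rate is given. The argument rests on uniform bounds for the eigenvalues of $H_k$, which are lost without strong convexity.

For the classical updates, convexity cannot simply be dropped. Powell [17] proved convergence of BFGS with Wolfe steps on convex functions, and Ding et al. [8] recently obtained rates in that setting. On nonconvex functions BFGS can fail (Dai [5]). Diao [7] showed that BFGS, DFP and limited-memory BFGS can all fail, for any Wolfe constants, on a smooth function that is bounded below and has a Lipschitz gradient.

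Nonconvex guarantees are therefore usually obtained through a safeguard, such as the cautious updating of Li and Fukushima [11]. Mannel [13] proved $g_k\to0$ under uniform continuity of the gradient for a cautious limited-memory method. Li [10] obtained an $O(\varepsilon^{-2})$ bound by discarding secant pairs so that the condition numbers stay bounded. Leconte and Orban [9] allow unbounded matrices in a trust-region method, with a complexity bound that worsens with their growth.

We show that QNWS1 has both kinds of guarantee with no skipping, no restart and no bound on its spectrum. To our knowledge, the following results are new.

1. With Wolfe steps, $g_k\to0$ whenever $f$ is bounded below and $g$ is uniformly continuous on the level set (Theorem 3.1). This contains Theorem 3.1 of [12], because under its hypotheses the backtracking steps satisfy (1.4) for some $\beta$.
2. If $g$ is also Lipschitz continuous, Wolfe steps give the worst-case orders of gradient descent (Theorem 3.2). The rates hold for a whole class of directions, defined by an angle condition whose exponent is sharp.
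3. With backtracking, strong convexity can be replaced by convexity of finite type on a compact level set, which covers the real-analytic case (Theorem 3.3). Convexity and $C^\infty$ smoothness do not suffice (Theorem 4.1).
4. In the ill-conditioned strongly convex case, backtracking is worse than Wolfe steps by a factor of order $1/m$ in the dimension-free worst case (Theorem 4.2).

We also show that QNWS2 can produce an ascent direction under the hypotheses of [12]. Theorems 3.1–3.3 hold for it after a change of scaling.

The averaging of logarithms of cosines used below goes back to Powell [17] and to Byrd and Nocedal [3]. The passage from an averaged decrease to rates is similar to that in [8]. The new point is that, for the rank-one update, each angle is tied to the previous one by an inequality that needs no convexity.

Section 2 derives the angle properties of the updates. Section 3 contains the convergence analysis, and Sect. 4 gives the worst-case examples.

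## 2 Weak secant updates and their angle properties

Norms are Euclidean. We consider the exact iteration, with no iteration cap or minimal step length, and assume that $g_k\ne0$ for all $k$, since otherwise it stops. Define

$$\rho_k=\frac{s_k^Ty_k}{\|y_k\|^2},\qquad q_k=\frac{s_k^Ty_k}{\|s_k\|^2},\qquad c_k=\frac{-g_k^Td_k}{\|g_k\|\|d_k\|}.$$

The Cauchy–Schwarz inequality gives $\rho_kq_k\le1$. The update of QNWS1 is

$$H_{k+1}=\theta_kI+(\rho_k-\theta_k)\frac{y_ky_k^T}{\|y_k\|^2},\qquad\theta_k=\min\{1,\rho_k\}, \tag{2.1}$$

and the update of QNWS2 is

$$H_{k+1}=\theta_kI+\frac{\|s_k\|^2-\theta_ks_k^Ty_k}{\|s_k\|^2\|y_k\|^2+(s_k^Ty_k)^2}\left(s_ky_k^T+y_ks_k^T\right), \tag{2.2}$$

with $\theta_k=\min\{1,1/q_k\}$.

The matrix (2.1) has condition number $\max\{1,\rho_k\}$ when $n\ge2$. For $f(x)=\|x\|^4$, for instance, this tends to infinity along any sequence converging to the minimizer. The next lemma replaces the missing uniform bound.

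**Lemma 2.1** *If $s_k^Ty_k>0$, then the matrix (2.1) satisfies $H_{k+1}\succeq\min\{1,\rho_k\}I$, and*

$$c_{k+1}^2\ge\min\{1,1/\rho_k\}\ge\min\{1,q_k\}, \tag{2.3}$$

$$(1-c_{k+1}^2)\|g_{k+1}\|^2\le\|g_k\|^2. \tag{2.4}$$

*Proof* If $\rho_k\le1$, then $H_{k+1}=\rho_kI$ and $c_{k+1}=1$, so all claims hold. Let $\rho=\rho_k>1$, so that $H_{k+1}\succeq I$. If $t$ is the cosine of the angle between $y_k$ and $-g_{k+1}$, then

$$c_{k+1}=\frac{1+(\rho-1)t^2}{\sqrt{1+(\rho^2-1)t^2}}. \tag{2.5}$$

The numerator $A$ satisfies $A\ge\max\{1,\rho t^2\}$, and the square of the denominator is at most $\rho A$. Hence $c_{k+1}^2\ge\max\{1/\rho,t^2\}$, which gives (2.3). The vectors $g_k$ and $g_{k+1}$ have the same component orthogonal to $y_k$. Therefore $(1-t^2)\|g_{k+1}\|^2\le\|g_k\|^2$, and (2.4) follows. □

The second update need not be positive definite.

**Example 2.1** For $0<a<1$, consider the strongly convex quadratic

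$$f(u,v)=\frac a2u^2+\frac12uv+\frac1{2a}v^2-u,\qquad x_0=0.$$

The unit step along $d_0=(1,0)$ is accepted if $a\le2(1-\sigma)$. Then $y_0=(a,\frac12)$, $g_1=(a-1,\frac12)$ and $\theta_0=1$. Formula (2.2) gives

$$g_1^TH_1g_1=(1-a)^2+\frac14-\frac{2(1-a)^2(1-2a)^2}{1+8a^2}.$$

This tends to $-3/4$ as $a\to0$, and it is already negative for $a=1/20$. For small $a$, then, $d_1$ is an ascent direction, and by convexity no positive step satisfies (1.3).

Thus Theorem 3.2 of [12] does not guarantee convergence of QNWS2. Inequality (3.26) in its proof discards a term that can be negative.

We denote by QNWS2\* the update (2.2) with

$$\theta_k=\min\left\{\frac1{q_k},\ \max\left\{1,\frac{2\|s_k\|}{\|y_k\|}\right\}\right\}. \tag{2.6}$$

It still satisfies the second relation in (1.5), which holds for every $\theta_k$.

**Lemma 2.2** *If $s_k^Ty_k>0$, then QNWS2\* satisfies $H_{k+1}\succeq\frac12\min\{1,\rho_k\}I$ and $c_{k+1}^2\ge3/4$.*

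*Proof* We show that $\|H_{k+1}-\theta_kI\|\le\theta_k/2$. This is clear if $\theta_k=1/q_k$. Otherwise $2\|s_k\|/\|y_k\|\le\theta_k<1/q_k$. If $z$ is the cosine of the angle between $s_k$ and $y_k$, then $0<1-\theta_kq_k\le1-2z$, and

$$\|H_{k+1}-\theta_kI\|=\frac{\|s_k\|}{\|y_k\|}\cdot\frac{(1-\theta_kq_k)(1+z)}{1+z^2}\le\frac{\|s_k\|}{\|y_k\|}\le\frac{\theta_k}2.$$

So $d_{k+1}$ makes an angle of at most $\pi/6$ with $-g_{k+1}$. The eigenvalue bound follows from $\theta_k\ge\min\{1,\rho_k\}$. □

As long as $s_k^Ty_k>0$, both QNWS1 and QNWS2\* therefore satisfy

$$c_0=1,\qquad c_{k+1}>0,\qquad c_{k+1}^2\ge\gamma\min\{1,q_k\}\quad(k\ge0), \tag{2.7}$$

with $\gamma=1$ and $\gamma=3/4$, respectively. Condition (2.7) also holds for any positive definite matrices $H_{k+1}$ with condition number at most $\gamma^{-1}\max\{1,1/q_k\}$, since $c_{k+1}^2$ is at least the reciprocal of that condition number.

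## 3 Convergence analysis

We use the notation

$$D=\{x:f(x)\le f(x_0)\},\qquad F_k=f(x_k)-\inf f,\qquad\Delta_k=f(x_k)-f(x_{k+1}),\qquad w_k=-\ln c_k^2\ge0.$$

**Assumption 3.1** The function $f$ is continuously differentiable and bounded below, and $g$ is uniformly continuous on $D$.

This holds for every continuously differentiable $f$ for which $D$ is bounded. We first record what a single Wolfe step achieves.

**Lemma 3.1** *If $s_k$ is a Wolfe step along a descent direction, then $q_k>0$ and*

$$\|y_k\|\ge\beta c_k\|g_k\|,\qquad\Delta_k\ge\sigma c_k\|g_k\|\|s_k\|\ge\frac{\sigma\beta c_k^2\|g_k\|^2}{q_k}. \tag{3.1}$$

*If also (2.7) holds and $q_k\le M$ with $M\ge1$, then, with $\eta=\sigma\beta\gamma/M$,*

$$\Delta_k\ge\eta\|g_k\|^2\frac{c_k^2}{c_{k+1}^2}\ge\eta\|g_k\|^2(1+w_{k+1}-w_k). \tag{3.2}$$

*Proof* Condition (1.4) reads $q_k\|s_k\|\ge\beta c_k\|g_k\|$. Together with (1.3) and $\|y_k\|\ge q_k\|s_k\|$, this gives (3.1). Next, $q_k\le M\min\{1,q_k\}\le Mc_{k+1}^2/\gamma$. Substitution in (3.1) and the inequality $e^t\ge1+t$ give (3.2). □

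By (3.2), a step that makes little progress forces the next angle to be better. Combining this with (2.4) gives our main result.

**Theorem 3.1** *Let Assumption 3.1 hold. Then QNWS1 and QNWS2\* with Wolfe steps generate descent directions, and*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*If $D$ is bounded and contains only one stationary point, then $x_k$ converges to that point.*

*Proof* Descent follows by induction from (1.4) and Lemmas 2.1 and 2.2. Since $f$ is bounded below, $\Delta_k\to0$.

We first show, by the usual argument [19], that $c_k\|g_k\|\to0$. If this quantity stayed away from zero along a subsequence, (3.1) would give $s_k\to0$ along it. Uniform continuity would then give $y_k\to0$, contradicting the first inequality in (3.1). For QNWS2\* we have $c_k^2\ge3/4$, so $g_k\to0$.

For QNWS1, fix $\varepsilon>0$ and let $J=\{k:\|g_k\|\ge\varepsilon\}$. For $k\in J$, (3.1) gives $q_k\ge\sigma\beta\varepsilon^2c_k^2/\Delta_k$. Using $c_k\|g_k\|\to0$, $\Delta_k\to0$ and (2.3), we find $k_0$ such that

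$$c_k^2\le\tfrac14\quad\text{and}\quad c_{k+1}^2\ge2c_k^2\qquad\text{for all }k\in J,\ k\ge k_0.$$

Since the cosines cannot double forever, there is an index $k_1\ge k_0$ outside $J$.

Take any $k\in J$ with $k>k_1$, and let $j$ be the last index before $k$ that lies outside $J$. The doubling inequality gives $\sum_{i=j+1}^kc_i^2\le2c_k^2\le\frac12$. Repeated use of (2.4) now yields

$$\tfrac12\|g_k\|^2\le\|g_k\|^2\prod_{i=j+1}^k(1-c_i^2)\le\|g_j\|^2<\varepsilon^2.$$

Hence $\limsup\|g_k\|\le\sqrt2\,\varepsilon$ for every $\varepsilon>0$. The last assertion follows by compactness. □

For a Lipschitz gradient, the logarithms in (3.2) telescope and give explicit rates.

**Theorem 3.2** *Let $f$ be bounded below and $g$ be $M$-Lipschitz on $D$, with $M\ge1$. Consider any iteration with Wolfe steps whose directions satisfy (2.7), and let $\eta=\sigma\beta\gamma/M$. The following hold for every $K\ge1$.*

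*(a) $\min_{k<K}\|g_k\|^2\le F_0/(\eta K)$.*

*(b) If $f$ is convex and every point of $D$ lies within distance $R$ of a minimizer, then $F_K\le R^2/(\eta K)$.*

*(c) If $\|g(x)\|^2\ge2m(f(x)-\inf f)$ on $D$, then $F_K\le e^{-2m\eta K}F_0$.*

*(d) For QNWS1 and QNWS2\*, $\sum_{k=0}^\infty\|g_k\|^2\le2F_0/\eta$.*

*Proof* We have $q_k\le M$, $w_0=0$ and $w_K\ge0$. Dividing (3.2) by $\|g_k\|^2$ and summing gives

$$\sum_{k<K}\frac{\Delta_k}{\|g_k\|^2}\ge\eta K. \tag{3.3}$$

Part (a) follows because $\sum\Delta_k\le F_0$. In (b), convexity gives $F_k\le R\|g_k\|$, so

$$\frac1{F_{k+1}}-\frac1{F_k}\ge\frac{\Delta_k}{F_k^2}\ge\frac{\Delta_k}{R^2\|g_k\|^2}.$$

In (c), $F_{k+1}/F_k=1-\Delta_k/F_k\le\exp(-2m\Delta_k/\|g_k\|^2)$. Both parts now follow from (3.3).

For QNWS2\*, (3.1) gives $\Delta_k\ge\eta\|g_k\|^2$, which proves (d). For QNWS1, (2.4) and $c_k^2w_k\le1/e$ give

$$w_k\|g_k\|^2\le w_k\|g_{k-1}\|^2+\|g_k\|^2/e\qquad(k\ge1).$$

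Insert this in (3.2) and sum. The terms containing $w_k$ telescope, leaving

$$\frac{F_0}\eta\ge\left(1-\frac1e\right)\sum_{k<K}\|g_k\|^2+w_K\|g_{K-1}\|^2.$$

This proves (d). □

Part (a) bounds by $O(MF_0\varepsilon^{-2})$ the number of iterations needed to reach $\|g_k\|\le\varepsilon$. By Carmon et al. [4], no method with $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$ can improve this order uniformly in $n$. Our bounds count iterations, not the trial points of the line search.

**Remark 3.1** The exponent in (2.7) is sharp: (a) fails if $\min\{1,q_k\}$ is replaced by $\min\{1,q_k\}^p$ with $p>1$.

To see this, let $\sigma<1-\beta$ and choose $a>0$ with $2(a+1)\le p(a+2)$. Let $\phi$ be a smooth convex function on $\mathbb R$ with bounded second derivative and $\phi(t)=t^{-a}$ for $t\ge1$. Choose $r>1$ so that the step from $1$ to $r$ is a Wolfe step for $\phi$. By homogeneity, $x_0=(1,1)$ and $x_k=(r^k,r)$ for $k\ge1$ define Wolfe steps for $f(u,v)=\phi(u)+\phi(v)$. Here $c_k$ and $q_k$ have the exact orders $r^{-(a+1)k}$ and $r^{-(a+2)k}$. The weakened condition therefore holds for some $\gamma>0$, but $\|g_k\|\ge|\phi'(r)|>0$.

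We now return to backtracking, which does not test (1.4).

**Assumption 3.2** For some integer $N\ge2$, the following hold.

1. $f\in C^N(\mathbb R^n)$, the set $D$ is compact and convex, and $f$ is convex on $D$.
2. For each $x\in D$ and each unit vector $u$, at least one derivative of order $2,\dots,N$ of $t\mapsto f(x+tu)$ is nonzero at $t=0$.

The hypotheses of [12] give the case $N=2$. Every real-analytic convex function with bounded $D$ satisfies the assumption for some $N$. Indeed, if all derivatives of order at least two vanished, $f$ would be affine on a line through $x$, and $D$ would be unbounded. Compactness makes $N$ uniform in $(x,u)$.

Put $E(x,s)=f(x+s)-f(x)-g(x)^Ts$. The following comparison is of a kind familiar for convex functions of finite type (see Bruna et al. [2]).

**Lemma 3.2** *Under Assumption 3.2, there are $b,C>0$ such that, whenever $x,x+s\in D$,*

$$E(x,s)\ge b\|s\|^N,\qquad E(x,s/\tau)\le CE(x,s). \tag{3.4}$$

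*Proof* Write $s=tu$ with $\|u\|=1$. Taylor's theorem gives $E(x,tu)=P(t)+o(t^N)$, uniformly in $(x,u)$, where $P(t)=\sum_{j=2}^Np_jt^j$. Let $Q(t)=\sum_{j=2}^N|p_j|t^j$. By compactness, $Q(t)\ge b_0t^N$ for $t\le1$, with $b_0>0$ independent of $(x,u)$. Equivalence of norms on polynomials gives $\max_{[0,t]}|P|\ge\kappa Q(t)$, where $\kappa>0$ depends only on $N$.

By convexity, $t'\mapsto E(x,t'u)$ is nonnegative and nondecreasing on $[0,t]$. Hence there is a uniform $t_0>0$ such that

$$E(x,tu)\ge\tfrac\kappa2Q(t),\qquad E(x,tu/\tau)\le2\tau^{-N}Q(t)\qquad(t\le t_0).$$

This proves (3.4) for $t\le t_0$. For $t>t_0$, we have $E(x,s)\ge E(x,t_0u)\ge\kappa b_0t_0^N/2$, while $\|s\|$ and $E(x,s/\tau)$ are bounded. □

**Theorem 3.3** *Let Assumption 3.2 hold. Then QNWS1 and QNWS2\* with backtracking are well defined, and $x_k$ converges to the unique minimizer $x^*$. The number of iterations needed to reach $F_k\le\varepsilon$ is $O(\ln(1/\varepsilon))$ if $N=2$, and*

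$$O\!\left(\varepsilon^{-(N-2)/N}\ln(1/\varepsilon)\right)$$

*if $N>2$. The constants depend on $f$, $x_0$, $\sigma$ and $\tau$.*

*Proof* Convexity and (3.4) give $s_k^Ty_k\ge E(x_k,s_k)\ge b\|s_k\|^N>0$, so both methods are well defined. Choose $M\ge1$ with $0\preceq\nabla^2f\preceq MI$ on $D$. Averaging the Hessian along $s_k$ gives $q_k\le M$ and $\rho_k\ge1/M$. Hence $H_k\succeq I/(2M)$.

For a minimizer $x^*$, we have $b\|x_k-x^*\|^N\le F_k\le\|g_k\|\|x_k-x^*\|$. Therefore

$$\|g_k\|\ge b^{1/N}F_k^{1-1/N}. \tag{3.5}$$

Suppose that $F_K>\varepsilon$, where $\varepsilon<1$, and put $\Lambda=1+(N-2)\ln(1/\varepsilon)$. Below, the constants $C_i$ do not depend on $k$, $K$ or $\varepsilon$. We claim that

$$1+w_{k+1}-w_k\le C_1\Lambda\,\frac{\Delta_k}{\|g_k\|^2}\qquad(k<K). \tag{3.6}$$

*Case I*: $\alpha_k<1$. The step $s_k/\tau$ was rejected, so $E(x_k,s_k/\tau)>-(1-\sigma)g_k^Ts_k/\tau$. By (3.4),

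$$s_k^Ty_k\ge E(x_k,s_k)\ge-\frac{1-\sigma}{C\tau}\,g_k^Ts_k.$$

Thus (1.4) holds with a fixed $\beta$, and (3.6) follows from (3.2).

*Case II*: $\alpha_k=1$. Now $\Delta_k\ge\sigma\|g_k\|^2/(2M)$. By (3.5), also $\|s_k\|\ge\|g_k\|/(2M)\ge b^{1/N}\varepsilon/(2M)$. Since $q_k\ge b\|s_k\|^{N-2}$, condition (2.7) gives $w_{k+1}\le C_2\Lambda$. So (3.6) holds again.

Summing (3.6) and using (3.5), we obtain

$$K\le C_3\Lambda\sum_{k<K}\Delta_kF_k^{2/N-2}\le C_3\Lambda\int_\varepsilon^{F_0}t^{2/N-2}\,dt.$$

This gives both iteration bounds, and in particular $F_k\to0$. The inequality $f(x)-f(x^*)\ge b\|x-x^*\|^N$ on $D$ shows that $x^*$ is unique and that $x_k\to x^*$. □

When $N=2$, the unit steps satisfy (1.4) as well, because

$$-g_k^Ts_k=s_k^TH_k^{-1}s_k\le2M\|s_k\|^2\le(2M/b)\,s_k^Ty_k.$$

So, under the hypotheses of [12], all backtracking steps satisfy (1.4) with one fixed $\beta$. This justifies the claim that Theorem 3.1 contains the original result for QNWS1.

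## 4 Worst-case examples

This section shows what is lost when (1.4) is not enforced. In each example we first prescribe the gradients. We then construct a convex function that has these gradients and rejects all longer trial steps.

The first example shows that (1.4) cannot be removed from Theorem 3.1, nor the finite type condition from Theorem 3.3. For Newton's method, convergence to nonstationary points was exhibited by Mascarenhas [14].

**Theorem 4.1** *For any $\sigma,\tau\in(0,1)$, there is a convex $f\in C^\infty(\mathbb R^3)$, with bounded Hessian and bounded level sets, on which QNWS1 with backtracking from $x_0=0$ is well defined and converges to a nonstationary point.*

*Proof* *The sequence.* Let $e=(0,0,1)$ and, for $k\ge0$, put

$$\omega_k=2^{-k},\qquad\delta_k=\tau(1-\sigma)2^{-(k+2)^2},\qquad\zeta_k=\delta_k^3/18,\qquad u_k=(1,\omega_k,-\delta_k).$$

Prescribe $g_k=e-\sum_{j\ge k}\zeta_ju_j$, so that $y_k=\zeta_ku_k$. Note that $1\le u_i^Tu_j\le3$ and $\sum_{j\ge k}\zeta_j\le\frac87\zeta_k$.

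Take $s_0=-g_0$ and write $h_k=u_k^Ts_k$. Then $h_0\ge\delta_0$. Whenever $h_k\ge\delta_k$, we have $\rho_k\ge6/\delta_k^2$, and (2.1) gives

$$d_{k+1}=-e+\lambda_ku_k+\sum_{j>k}\zeta_ju_j,\qquad\lambda_k=(\rho_k-1)\frac{-u_k^Tg_{k+1}}{\|u_k\|^2}\ge\frac1{\delta_k}\ge16.$$

The first coordinate of $d_{k+1}$ lies in $[\lambda_k,\frac87\lambda_k]$. Choose $\alpha_{k+1}\in\{\tau,\tau^2,\dots\}$ so that the first coordinate of $s_{k+1}$ lies in $(\tau\omega_{k+1},\omega_{k+1}]$. For $k\ge1$, the steps then have the form $s_k=\ell_k(1,\kappa_k,-r_k)$, with

$$\tau\omega_k<\ell_k\le\omega_k,\qquad\tfrac74\omega_k\le\kappa_k\le2\omega_k,\qquad\tfrac78\delta_{k-1}\le r_k\le2\delta_{k-1}. \tag{4.1}$$

In particular $h_k\ge\ell_k\ge\delta_k$, so the construction continues. By (4.1), $x_k$ converges to a point $\bar x$. Moreover, $u_i^Ts_k>0$ for all $i$ and $k$. For $k\ge1$, we have $u_i^Ts_k\le3\ell_k$ and

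$$\tfrac78\ell_k\delta_{k-1}\le-g_k^Ts_k\le3\delta_{k-1}. \tag{4.2}$$

For $k\ge1$, let $n_k=(-\frac32\omega_k,1,0)$. Then $n_k^Ts_j>0$ for $j\le k$, and $n_k^Ts_j<0$ for $j>k$. For $j\ge1$ this follows from (4.1). For $j=0$, the ratio of the second coordinate of $s_0$ to the first is at least $7/8$. Consequently,

$$n_k^T(x_j-x_{k+1})\le0\quad\text{for all }j,\qquad b_k:=n_k^Ts_k\ge\tau\omega_k^2/4.$$

*The function.* Choose a convex $\chi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\chi'=1$ on $[1,\infty)$. Let $A=3/(\tau\chi(1/\tau-1))$ and $R>\sup_k\|x_k\|$. Define

$$f(x)=e^Tx+\sum_{k\ge0}\zeta_kh_k\,\chi\!\left(\frac{u_k^T(x_{k+1}-x)}{h_k}\right)+A\sum_{k\ge1}\delta_{k-1}\,\chi\!\left(\frac{n_k^T(x-x_{k+1})}{b_k}\right)+2\chi(\|x\|-R).$$

Every term of the two series vanishes at $\bar x$. For each $p\ge1$, the derivatives of order $p$ of the $k$th terms are uniformly $O(4^{pk}2^{-k^2})$. Hence $f$ is convex and $C^\infty$, with bounded Hessian. Its level sets are bounded because $f(x)\ge\|x\|-2R-2$.

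At $x_j$, the second series and the last term vanish together with their gradients. In the first series, the argument of $\chi$ is at least $1$ for $k\ge j$ and at most $0$ for $k<j$. Thus $\nabla f(x_j)=g_j$, and $\nabla f(\bar x)=e\ne0$.

*The line search.* For $k\ge1$, (4.2) gives $s_k^Ty_k\le3\zeta_k\ell_k\le-(1-\sigma)g_k^Ts_k$. For $k=0$, the same upper bound follows from $s_0^Ty_0\le\sqrt3\zeta_0\|g_0\|$ and $\|g_0\|\ge1$. By convexity,

$$f(x_{k+1})-f(x_k)\le g_{k+1}^Ts_k\le\sigma g_k^Ts_k,$$

so each prescribed step satisfies (1.3).

For $k\ge1$, deleting the $k$th term of the second series leaves a convex function with the same value and gradient at $x_k$. Therefore, by (4.2),

$$f(x_k+s_k/\tau)\ge f(x_k)+g_k^Ts_k/\tau+3\delta_{k-1}/\tau\ge f(x_k).$$

By convexity, this trial step and all longer ones are rejected. Backtracking thus generates exactly the prescribed sequence. □

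Under strong convexity, Theorem 3.2(c) gives $O((M/m)\ln(1/\varepsilon))$ iterations with Wolfe steps. We now determine the corresponding order for backtracking. The lower bound uses the classical device of revealing one new coordinate at each iteration [15].

It also uses the interpolation theorem of Taylor et al. [18, Theorem 4]. This states that finitely many triples $(x_i,p_i,h_i)$ satisfy $h(x_i)=h_i$ and $\nabla h(x_i)=p_i$, for some convex $h$ with $L$-Lipschitz gradient, if and only if

$$h_i-h_j-p_j^T(x_i-x_j)\ge\frac{\|p_i-p_j\|^2}{2L}\qquad\text{for all }i,j. \tag{4.3}$$

**Theorem 4.2** *Let $0<m\le1\le M$. Consider QNWS1 with backtracking on functions $f\in C^2(\mathbb R^n)$ with $mI\preceq\nabla^2f\preceq MI$.*

*(a) For every such $f$, $F_K\le\left(1-2\sigma(1-\sigma)\tau m^2/M\right)^KF_0$.*

*(b) Let $B=68/(1-\tau)^2$, $M\ge B$ and $m\le\min\{1/200,(1-\sigma)/3\}$. For every $K\ge1$, there is such an $f$ on $\mathbb R^{K+1}$ for which, starting from $x_0=0$,*

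$$\|g_K\|\ge\tfrac12\exp\left(-1568\,Bm^2K/M\right)\|g_0\|.$$

*Proof* (a) We have $q_k\ge m$ and $\rho_k\ge1/M$. So Lemma 2.1 gives $c_k^2\ge m$ and $H_k\succeq I/M$. If $\alpha_k=1$, then $\Delta_k\ge\sigma\|g_k\|^2/M$. Otherwise, the rejection of $s_k/\tau$ gives $\|s_k\|\ge2(1-\sigma)\tau c_k\|g_k\|/M$. In both cases $\Delta_k\ge\sigma(1-\sigma)\tau m\|g_k\|^2/M$. The claim follows from $\|g_k\|^2\ge2mF_k$.

(b) *The sequence.* Let $e_0,\dots,e_K$ be an orthonormal basis, $V_k=\operatorname{span}\{e_0,\dots,e_k\}$ and $b=B/M\le1$. Set $g_0=-e_0$ and $\alpha_0=1$. For $k\ge1$, let $\alpha_k$ be the largest of $1,\tau,\tau^2,\dots$ for which

$$\|s_k\|^2\le-b\,g_k^Ts_k. \tag{4.4}$$

For $k<K$, prescribe

$$y_k=2m\left(s_k+\|s_k\|e_{k+1}\right),$$

and compute $d_{k+1}$ from (2.1). Then $g_k,d_k\in V_k$ and $\rho_k=\rho:=1/(4m)$. Also $\|s_k\|^2\le-g_k^Ts_k$, that is, $\|s_k\|\le c_k\|g_k\|$, for every $k$. Direct computation now gives

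$$-y_k^Tg_{k+1}\ge2m(1-4m)(-g_k^Ts_k)>0,\qquad0\le\|g_k\|^2-\|g_{k+1}\|^2\le4m(-g_k^Ts_k). \tag{4.5}$$

Let $t_k$ be the cosine of the angle between $y_k$ and $-g_{k+1}$. By (4.5), $t_k\ge c_k/2$. Comparing components orthogonal to $y_k$ gives $(1-t_k^2)\|g_{k+1}\|^2=(1-c_k^2/2)\|g_k\|^2$, so $t_k\le c_k/\sqrt2$. By (2.3), $c_k\ge2\sqrt m$, and hence $t_k\ge\sqrt m$. Formula (2.5) yields

$$c_{k+1}\le t_k+\frac1{\rho t_k}\le\frac{c_k}{\sqrt2}+4\sqrt m,\qquad\text{so}\qquad c_k\le2^{-k/2}+14\sqrt m.$$

For $k\ge1$, (4.4) gives $-g_k^Ts_k\le bc_k^2\|g_k\|^2$. Using (4.5) and $1-t\ge e^{-2t}$ on $[0,\frac12]$, we obtain

$$\ln\frac{\|g_0\|}{\|g_K\|}\le4m\Big(1+b\sum_{k=1}^{K-1}c_k^2\Big)\le12m+1568\,bm^2K. \tag{4.6}$$

Since $e^{-12m}>\frac12$, this is the required bound with strict inequality. It remains to realize the sequence.

*Sign conditions.* We can write

$$d_{k+1}=-g_{k+1}+X_k\|g_{k+1}\|\frac{y_k}{\|y_k\|},\qquad X_k=(\rho-1)t_k\ge3. \tag{4.7}$$

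The two summands make an acute angle, so $\|d_{k+1}\|\ge X_k\|g_{k+1}\|$.

Put $\Theta=1/(10m)\ge20$. For $v\in V_j$, let $\pi_j=v^Td_j/\|d_j\|$ and $\Gamma_j=-v^Tg_j/\|g_j\|$. Define the cone

$$\mathcal C_j=\{v\in V_j:0\le\pi_j\le\Theta\Gamma_j\}.$$

We claim that $\mathcal C_j\subset\mathcal C_{j+1}$. If $v\in\mathcal C_j$, then $v^Ty_j=2m\|s_j\|\pi_j\le\frac15\|g_j\|\Gamma_j$. Since $\|g_{j+1}\|\le\|g_j\|$, it follows that $\Gamma_{j+1}\ge\frac45\Gamma_j$. By (4.7),

$$0\le\pi_{j+1}\le\Gamma_{j+1}+\pi_j/\sqrt2\le(1+0.9\,\Theta)\Gamma_{j+1}\le\Theta\Gamma_{j+1},$$

as claimed. Thus any $v\in\mathcal C_k$ satisfies $v^Ts_j\ge0$ for all $j\ge k$. We apply this to three vectors.

1. We have $s_k\in\mathcal C_k$, because $\Theta c_k\ge1/(5\sqrt m)>2.8$.
2. Let $v_k=y_k-ms_k=m(s_k+2\|s_k\|e_{k+1})$. Then $v_k^Ty_k=6m^2\|s_k\|^2$, and
$$-\Theta\,\frac{v_k^Tg_{k+1}}{\|g_{k+1}\|}\ge\frac{(1-6m)\Theta c_k}{\sqrt5}\|v_k\|\ge\|v_k\|.$$
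With (4.7), this gives $v_k\in\mathcal C_{k+1}$.
3. For $1\le k<K$, let $\kappa_k=e_k^Ts_k/\|s_k\|$ and $n_k=e_k-\kappa_ke_{k+1}$. Then $n_k^Ty_k=0$, so $-n_k^Td_{k+1}=n_k^Tg_{k+1}=2m\|s_{k-1}\|>0$. Hence $-n_k\in\mathcal C_{k+1}$.

Let $S$ be the convex hull of $x_0,\dots,x_K$. By (4.7), $\kappa_k\ge(X_{k-1}/\sqrt2-1)/(X_{k-1}+1)\ge\frac14$. Also $n_k^Tx_j=0$ for $j\le k$, and $n_k^Tx_{k+1}>0$. Together with item 3, this shows that $n_k^T(x-x_{k+1})\le0$ on $S$. Therefore

$$\operatorname{dist}(x_k+s_k/\tau,S)\ge\frac{1-\tau}{\sqrt{17}\,\tau}\|s_k\|\qquad(1\le k<K). \tag{4.8}$$

*The function.* Put $p_k=g_k-mx_k$, so that $p_{k+1}-p_k=v_k$. Define $h_0=0$ and $h_{k+1}=h_k+\frac12(p_k+p_{k+1})^Ts_k$. Fix $j<i$, and let all sums run over indices in $[j,i)$. Then

$$h_i-h_j-p_j^T(x_i-x_j)=\tfrac12\sum_av_a^Ts_a+\sum_{a<l}v_a^Ts_l,$$

$$\|p_i-p_j\|^2=5m\sum_av_a^Ts_a+2m\sum_{a<l}v_a^Ts_l.$$

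All terms are nonnegative by item 2, so (4.3) holds for this pair with $L=9m$. In the other order,

$$h_j-h_i-p_i^T(x_j-x_i)=\tfrac12\sum_av_a^Ts_a+\sum_{a<l}v_l^Ts_a=\tfrac m2\|x_i-x_j\|^2.$$

By item 1, $\sum_a\|s_a\|^2\le\|x_i-x_j\|^2$, which implies $\|p_i-p_j\|\le3m\|x_i-x_j\|$. So (4.3) holds again with $L=9m$.

Let $h$ be a convex interpolant, and set

$$f(x)=h(x)+\tfrac m2\|x\|^2+\tfrac M4\operatorname{dist}(x,S)^2.$$

This function is $m$-strongly convex, and its gradient has Lipschitz constant at most $10m+M/2\le M$. It satisfies $\nabla f(x_k)=g_k$.

*The line search.* Each prescribed step satisfies (1.3) strictly, because

$$f(x_{k+1})-f(x_k)\le g_{k+1}^Ts_k\le(1-2m)g_k^Ts_k<\sigma g_k^Ts_k.$$

If $\alpha_k<1$, then maximality in (4.4) gives $\|s_k\|^2>-\tau b\,g_k^Ts_k$. By (4.8) and the convexity of the first two terms of $f$,

$$f(x_k+s_k/\tau)\ge f(x_k)+\frac{g_k^Ts_k}\tau+\frac{\|s_k\|^2}{b\tau^2}>f(x_k).$$

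So all longer trial steps violate (1.3), and backtracking generates the prescribed sequence.

Finally, convolve $f$ with a narrow mollifier. The result is $C^\infty$ and satisfies $mI\preceq\nabla^2f\preceq MI$. The first $K$ iterations involve finitely many Armijo tests, each decided by a strict inequality. For a sufficiently narrow mollifier their outcomes are unchanged, and the iterates and gradients change arbitrarily little. The required bound, which holds strictly by (4.6), therefore persists. □

We have $F_K\ge\|g_K\|^2/(2M)$ and $F_0\le\|g_0\|^2/(2m)$. In the range of part (b), and for $\varepsilon\le(m/(4M))^2$, the worst-case number of backtracking iterations needed to reach $F_K\le\varepsilon F_0$ is thus

$$\Theta\!\left(\frac M{m^2}\ln\frac1\varepsilon\right).$$

Here the worst case is taken over all dimensions, and the constants depend only on $\sigma$ and $\tau$.

## 5 Conclusion

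This article showed that the memoryless rank-one weak secant update needs neither convexity nor a spectral safeguard when it is used with Wolfe steps. Its gradients tend to zero under Assumption 3.1, and a Lipschitz gradient gives the worst-case iteration orders of gradient descent. With backtracking alone, it converges for convex functions of finite type with a compact level set, can fail for $C^\infty$ convex functions, and can be slower by a factor of order $1/m$ under strong convexity. The rank-two update has the same positive guarantees once its scaling is replaced by (2.6).

Two questions remain open here. The lower bound in Theorem 4.2 uses a dimension that grows with the number of iterations, and we do not know the worst case in fixed dimension. We also do not know whether the logarithmic factor in Theorem 3.3 is necessary when $N>2$.

## References

1. Armijo, L.: Minimization of functions having Lipschitz continuous first partial derivatives. Pac. J. Math. **16**(1), 1–3 (1966)
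2. Bruna, J., Nagel, A., Wainger, S.: Convex hypersurfaces and Fourier transforms. Ann. Math. **127**(2), 333–365 (1988)
3. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**(3), 727–739 (1989)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
5. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**(3), 693–701 (2002)
6. Dennis, J.E., Wolkowicz, H.: Sizing and least-change secant methods. SIAM J. Numer. Anal. **30**(5), 1291–1314 (1993)
7. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
8. Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)
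9. Leconte, G., Orban, D.: Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151 (2023)
10. Li, D.: Two-sided L-BFGS: safeguarded quasi-Newton optimization with convergence rates for ill-conditioned problems. arXiv:2612.36017 (2026)
11. Li, D.H., Fukushima, M.: On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. SIAM J. Optim. **11**(4), 1054–1064 (2001)
12. Lim, K.H., Leong, W.J.: Memoryless quasi-Newton-type methods via some weak secant relations for large-scale unconstrained optimization. J. Inequal. Appl. **2024**, 155 (2024)
13. Mannel, F.: A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805 (2024)
14. Mascarenhas, W.F.: Newton's iterates can converge to non-stationary points. Math. Program. **112**, 327–334 (2008)
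15. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
17. Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Cottle, R.W., Lemke, C.E. (eds.) Nonlinear Programming. SIAM-AMS Proceedings, vol. 9, pp. 53–72. Am. Math. Soc., Providence (1976)
18. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
19. Wolfe, P.: Convergence conditions for ascent methods. SIAM Rev. **11**(2), 226–235 (1969)
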